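# Hypergraph percolation and the distribution of the spectral form factor in the random matrix transition ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uncoupled chaotic subsystems the unaveraged spectral form factor is a product of independent random variables. We ask how an interaction erases this product structure. We consider $L\ge2$ subsystems from $\mathrm{CUE}(N)$, coupled by i.i.d. diagonal phases with an exponential moment, and let $N\to\infty$ at fixed scaled coupling $\Gamma$ and fixed time $\tau$ in units of the Heisenberg time. We prove that the normalized trace of the evolution operator converges, in distribution and with all moments, to an explicit polynomial in independent Gaussians. It has one term for each partition of the subsystems into clusters. The weights are determined by the mean form factor and by percolation on the complete hypergraph with hyperedge probability $1-e^{-\Gamma^2\tau^2}$. If subsequently $L\to\infty$, the standard exponential distribution sets in at $2^L\Gamma^2\tau^2\approx\log_4L$, whereas the second moment relaxes only at $\frac12L\ln2$.

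## I. Introduction

Random matrix theory describes both the average spectral correlations of chaotic quantum systems [1] and their fluctuations between samples. The spectral form factor, in particular, is not self-averaging and follows an exponential distribution [2]. Independent levels lead to the same distribution. A tensor product of chaotic systems behaves differently. Its local level statistics can be Poissonian [3], yet its form factor is a product with one factor per subsystem. The distribution of the form factor therefore detects structure to which local statistics are blind. Related effects occur in strongly localized circuits [4] and quasi-free systems [5].

The random matrix transition ensemble (RMTE) [6] couples chaotic subsystems with tunable strength. Building on methods for random phase circuits [7], Fritzsch and Kieler [8] computed its form factor at fixed time for large subsystem dimension, together with all moments for two subsystems. They extrapolated these formulas beyond the Heisenberg time of the subsystems, and found numerically that the higher moments depend on the number of subsystems. Field-theoretic [9] and semiclassical [10] treatments of related models have since addressed the mean. To our knowledge, the distribution on the scale of the full Heisenberg time has not been determined.

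In this work we ask whether the product structure is lost all at once or in stages. The interaction of the RMTE acts on all subsystems simultaneously, which suggests the former. We prove the latter, for any fixed number $L\ge2$ of CUE subsystems, in the limit of large dimension at fixed scaled coupling and scaled time. Under a mild tail condition on the coupling phases, the normalized trace converges to

$$Y=\sum_P\sqrt{w_P}\,\prod_{B\in P}Z_B .\tag{1}$$

The sum runs over all partitions $P$ of the set of subsystems, and the $Z_B$ are independent standard complex Gaussians. Apart from an extra weight on the partition with one block, $w_P$ is proportional to the probability that a random hypergraph has clusters $P$.

This yields all moments for every $L$ and corrects the extrapolation for two subsystems. The mean does not see the clusters. It equals the form factor of the Rosenzweig–Porter model, due to Pandey [11] and Kunz and Shapiro [12]. Taking $L\to\infty$ afterwards, we find that the distribution and its second moment relax on parametrically different scales.

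Section II introduces the ensemble, and Sec. III expands the trace in the interaction. Section IV controls this expansion, and Sec. V sums its leading terms. The limit law follows in Sec. VI. We apply it to few-body systems in Sec. VII and to many subsystems in Sec. VIII, and conclude in Sec. IX. Two longer calculations are given in the appendices.

## II. Random Matrix Transition Ensemble

Fix $L\ge2$, and write $D=N^L$ and $[n]=\{1,\dots,n\}$. The Floquet operator is

$$U=e^{i\epsilon\xi}\,U_0,\qquad U_0=U_1\otimes\cdots\otimes U_L ,\tag{2}$$

with independent $U_l$ from $\mathrm{CUE}(N)$. The matrix $\xi$ is diagonal, with i.i.d. real entries $\xi_x$, $x\in[N]^L$, independent of the $U_l$. Their distribution does not depend on $N$, has mean zero and variance one, and satisfies $\langle e^{c|\xi_x|}\rangle<\infty$ for some $c>0$. This covers bounded and Gaussian phases. Brackets denote averages, and $\|\cdot\|_k$ is the corresponding $L^k$ norm.

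We consider integer times $t$ and the limit

$$N\to\infty,\qquad \epsilon\sqrt D\to\Gamma,\qquad t/D\to\tau ,\tag{3}$$

with $0<\Gamma,\tau<\infty$. We abbreviate

$$\alpha=\Gamma^2\tau,\qquad \beta=\Gamma^2\tau^2 .$$

Let $\chi=\langle e^{i\epsilon\xi_x}\rangle$ and define $\zeta$ by $e^{i\epsilon\xi}=\chi(1+\zeta)$. Then $\chi^t\to e^{-\alpha/2}$. For large $N$ the entries of $\zeta$ are centered, bounded by $3$, and obey $\|\zeta_x\|_k\le CkD^{-1/2}$.

We diagonalize $U_l$ by a Haar matrix $W^{(l)}$ that is independent of the randomly ordered eigenphases $\vartheta^{(l)}_i$. Product eigenstates are labeled by $I=(i_1,\dots,i_L)$. In this basis a function $f(\xi)$ has the matrix elements

$$f_{IJ}=\sum_xf(\xi_x)\prod_l\overline{W^{(l)}_{x_li_l}}\,W^{(l)}_{x_lj_l}.$$

Put $G_{IJ}=\sqrt D\,\xi_{IJ}$. The diagonal elements have the exact decomposition of Hoeffding type

$$G_{II}=\sum_{B\subseteq[L]}g_B(I_B),\qquad g_B(I_B)=\frac1{\sqrt D}\sum_x\xi_x\prod_{l\in B}\Big(N|W^{(l)}_{x_li_l}|^2-1\Big),\tag{4}$$

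where $I_B=(i_l)_{l\in B}$. For $L=2$, the resulting correlations between diagonal elements were computed in Ref. [13].

For any fixed finite set of indices we need two facts.

**(a)** The $g_B(I_B)$, and those $G_{IJ}$ with $i_l\ne j_l$ for all $l$, converge jointly to standard Gaussians, real and complex respectively. They are independent except for $G_{JI}=\overline{G_{IJ}}$.

**(b)** All $G_{IJ}$ have bounded moments, and $t\zeta_{IJ}-i\sqrt\beta\,G_{IJ}\to0$ in every $L^k$.

To see (a), construct the relevant columns of $W^{(l)}$ from Gaussian vectors by the Gram–Schmidt procedure. The average over $x$ of any monomial in the $\sqrt NW^{(l)}_{xi}$ and their conjugates then converges in probability to its expectation for independent complex Gaussians $z_i$. The functions $1$, $|z_i|^2-1$ and $\bar z_iz_j$ with $i\ne j$ are orthonormal. Lyapunov's central limit theorem in the $\xi_x$ thus gives (a).

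For centered $f$, the Marcinkiewicz–Zygmund inequality gives $\|f_{IJ}\|_k\le C_k\|f(\xi_x)\|_kD^{-1/2}$ for $k\ge2$. Applying it to $\xi$ and to $t\zeta-i\sqrt{\beta D}\,\xi$, whose norm is $o(\sqrt D)$, gives (b).

## III. Spectral Form Factor and Expansion in the Interaction

The moments of the spectral form factor are $K_m(t)=\langle|\operatorname{tr}U^t|^{2m}\rangle$. To expand them in $\zeta$, define

$$V_n(s)=\sum_{\substack{s_1+\dots+s_n=s\\ s_e\ge1}}\zeta U_0^{s_1}\cdots\zeta U_0^{s_n},\qquad T_n=\frac{t}{n\sqrt D}\operatorname{tr}V_n(t).$$

The prefactor $t/n$ arises from marking one of the $n$ insertions on the cycle of $t$ time steps. We write the zeroth order as $T_0=tD^{-1/2}\operatorname{tr}(t^{-1}U_0^t)$, which is $T_1$ with $\zeta$ replaced by $1/t$.

Stopping the expansion at the $n$-th insertion from the right shows that the terms of order at least $n$ in $U^t$ sum to $\sum_{s\le t}\chi^sU^{t-s}V_n(s)$. By unitarity,

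$$\frac{\operatorname{tr}U^t}{\sqrt D}=\chi^t\sum_{j<n}T_j+R_n,\qquad |R_n|\le\sum_{s\le t}\|V_n(s)\|_{\rm HS}.\tag{5}$$

Controlling such a remainder at a slowly growing order is an idea we take from Erdős and Yau [14].

The moments of the trace will grow too quickly for the usual moment criterion when $L\ge3$. We therefore study the trace together with auxiliary sums. For nonempty proper subsets $B\subset[L]$ let

$$X_B=N^{-|B|/2}\sum_{I_B}\exp\Big(it\sum_{l\in B}\vartheta^{(l)}_{i_l}+i\sqrt\beta\sum_{\emptyset\ne B'\subseteq B}g_{B'}(I_{B'})\Big),\tag{6}$$

and let

$$X_{[L]}=e^{-i\sqrt\beta g_\emptyset}D^{-1/2}\operatorname{tr}U^t .$$

The variable $g_\emptyset$ depends only on $\xi$, and the law of $U_1$ is invariant under multiplication by a phase. Hence $X_{[L]}$ has the same distribution as $D^{-1/2}\operatorname{tr}U^t$.

## IV. Average over the Eigenphases

Consider the average of a product of *factors*, each of which is some $T_n$, some auxiliary $X_B$, or a complex conjugate of these. Conjugated factors have sign $-$, the others sign $+$.

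We call the factors of the first kind *strands* and denote their number by $d$. A strand consists of *letters* $fU_0^{\pm s_e}$, whose durations $s_e\ge1$ add up to $s=t$. Let $M$ be the total number of letters. An auxiliary factor has the single duration $s$. To treat the remainder in Eq. (5), we allow any $s\le t$ in this section. Constants $C$ may depend on the ensemble, on $\Gamma$ and $\tau$, and on the number of factors, but not on $M$ or $N$.

In the eigenbasis, every letter carries an index for each subsystem, and $X_B$ carries one for each $l\in B$. Equality of the $l$-th indices defines a partition $p_l$ of the letters and auxiliary factors carrying such an index. We call $\mathbf p=(p_1,\dots,p_L)$ the *pattern*. The average over eigenvectors and coupling phases depends only on the pattern.

For a block $F\in p_l$, let $s_F$ be the signed sum of its durations. The CUE eigenphases are determinantal with kernel $\sum_{k=1}^Ne^{ik(\vartheta-\vartheta')}$. Therefore

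$$\sum_{(i_F)\text{ distinct}}\Big\langle\prod_Fe^{is_F\vartheta^{(l)}_{i_F}}\Big\rangle=\sum_{\sigma_l}\operatorname{sgn}(\sigma_l)\,\#\{k\in[N]^{p_l}:s_F=k_{\sigma_lF}-k_F\ \forall F\},\tag{7}$$

where $\sigma_l$ permutes the blocks. Let $\mathcal N(\mathbf p,\boldsymbol\sigma)$ be the product over $l$ of these cardinalities, summed over the durations.

To estimate it, let $\mathcal E_l\subseteq\mathbb R^M$ be spanned by the indicator vectors of the strands and of the blocks of $p_l$, restricted to letters. The blocks of $p_l$ connect the factors involving subsystem $l$ into $c_l$ *classes*. The rank formula for the incidence matrix of a bipartite graph gives

$$r_l=\dim\mathcal E_l=d+|p_l|-c_l .$$

We further set

$$r=\dim(\mathcal E_1+\dots+\mathcal E_L),\qquad \delta=\sum_l(r-r_l),\qquad \Sigma=\sum_l|\sigma_l|,$$

where $|\sigma|$ is the minimal number of transpositions with product $\sigma$.

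The cardinality in Eq. (7) is at most $N^{|p_l|-|\sigma_l|}$, since one $k_F$ per cycle determines the others. It vanishes unless all $|s_F|<N$ and the $s_F$ sum to zero on each cycle. This leaves at most $(2N)^{|\sigma_l|}$ vectors $(s_F)$. Moreover, linear conditions of rank $r'\le r$ leave at most $(ds)^{M-r'}/(M-r)!$ choices of durations, because $M-r'$ positive coordinates with sum at most $ds$ determine the rest.

The number of contributing duration vectors is thus bounded by each of

$$\frac{(2N)^{|\sigma_l|}(ds)^{M-r_l}}{(M-r)!}\quad(l\in[L]),\qquad\frac{(2N)^{\Sigma}(ds)^{M-r}}{(M-r)!}.$$

Take the geometric mean, with weight $1/(2L)$ for each bound of the first kind and $1/2$ for the last. Since $L\ge2$, we obtain

$$\mathcal N(\mathbf p,\boldsymbol\sigma)\le\frac{C^{M+1}}{(M-r)!}\,D^{M-d}\,N^{\sum_lc_l-\Sigma/4-\delta/2}.\tag{8}$$

Let $d_l$ be the number of factors involving subsystem $l$. The signed duration of a class is a multiple of $s$. In a nonzero term its modulus is less than $N|p_l|$. For $s=t$ and $M=o(N)$, every class therefore contains equally many factors of both signs, and

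$$c_l\le d_l/2.\tag{9}$$

We next need a bound that is uniform in the order. Suppose that there are no auxiliary factors, and that the functions $f_e$ in the letters satisfy

$$\|f_e(\xi_x)\|_k\le C_0kD^{-1/2}\quad(k\ge1),\qquad|\langle f_e(\xi_x)\rangle|\le C_0/D .\tag{10}$$

Let $a(\mathbf p)=\langle\prod_e(f_e)_{I_{\gamma e}I_e}\rangle$, where the permutation $\gamma$ maps each letter to its predecessor in a trace and has at most $d$ cycles. Set $n_*=\lfloor\ln N/\sqrt{\ln\ln N}\rfloor$. In Appendix A we prove that, for large $N$ and $M\le dn_*$,

$$\sum_{\mathbf p,\boldsymbol\sigma}|a(\mathbf p)|\,\mathcal N(\mathbf p,\boldsymbol\sigma)\,N^{-\sum_lc_l}\le D^{-d}(C/M)^{M/2}.\tag{11}$$

With $d=2m$, Eqs. (9) and (11) give

$$\|T_0\|_{2m}\le C,\qquad\|T_n\|_{2m}\le(C/n)^{n/2}\quad(1\le n\le n_*).\tag{12}$$

The trace $\operatorname{tr}V_n(s)^\dagger V_n(s)$ consists of two strands in a single cycle. The functions at their junctions are $|\zeta|^2$ and $1=D\cdot D^{-1}$, and both $|\zeta|^2$ and $D^{-1}$ satisfy Eq. (10). Using only $c_l\le2$, we get

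$$\langle\|V_n(s)\|_{\rm HS}^2\rangle\le D(C/n)^n\quad(n\le n_*).$$

Hence $\|R_{n_*}\|_2$ decays faster than any power of $N$. By Eqs. (5) and (12), every $\|R_{n_*}\|_k$ is $O(\sqrt D)$. Interpolation shows that all these norms tend to zero. Summing Eq. (12) from $n$ to $n_*$ then yields

$$\lim_{n\to\infty}\limsup_{N\to\infty}\|R_n\|_k=0\qquad\text{for all }k<\infty.\tag{13}$$

We may therefore compute joint moments of the $X_B$ at fixed order $n$ and let $n\to\infty$ afterwards.

## V. Leading Contributions at the Heisenberg Time

At fixed order, fact (b) shows that the average over eigenvectors and coupling phases is $O(t^{-M})$. The prefactors are $O(t^d\prod_lN^{-d_l/2})$. By Eq. (8), a pair $(\mathbf p,\boldsymbol\sigma)$ contributes

$$O\Big(N^{\sum_l(c_l-d_l/2)-\Sigma/4-\delta/2}\Big).$$

It survives only if all $\sigma_l$ are trivial, every class consists of two factors of opposite sign, and all spaces $\mathcal E_l$ coincide.

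In that case $s_F=0$ for every block, so each block meets both factors of its class. A class is either a single block, or two strands sharing $b\ge2$ blocks. We call the latter a *resonant pair*.

Resonant pairs and their blocks are the same for all $l$. Indeed, the vectors of $\mathcal E_l$ are sums of a function of the strand and a function of the block. Two letters of one strand thus lie in the same block exactly if all these vectors agree on them. So $\mathcal E_l$ determines how each strand is cut into pieces. If $Q\cup Q'$ and $Q_2\cup Q_2'$ are two blocks of a resonant pair, with $Q,Q_2$ in the same strand, then every $v\in\mathcal E_l$ obeys

$$v(Q)-v(Q_2)=v(Q')-v(Q_2').$$

Hence $Q'$ is the only piece of another strand for which the indicator of its union with $Q$ lies in $\mathcal E_l$. This proves the claim.

All remaining factors are *simple*, meaning that each carries a single multi-index. They can be matched with simple factors of opposite sign independently in each subsystem.

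To sum the resonant pairs, let $H$ be Hermitian and let $S$ be a finite set of its indices. Let $\Delta_S$ be the simplex $u_j\ge0$, $\sum_{j\in S}u_j=1$, with Lebesgue measure in $|S|-1$ coordinates. Put $A_{\{j\}}=e^{i\sqrt\beta H_{jj}}$, and for $|S|\ge2$,

$$A_S(u)=\sum_{n\ge1}\frac{(i\sqrt\beta)^n}{n}\sum_{j_1,\dots,j_n}H_{j_1j_2}\cdots H_{j_nj_1}\prod_{j\in S}\frac{u_j^{n_j-1}}{(n_j-1)!}.\tag{14}$$

The inner sum runs over sequences in $S$ in which every $j\in S$ occurs, say $n_j$ times. For a real diagonal matrix $E$, the Dyson series, ordered by the total time spent in each level, reads

$$\operatorname{tr}e^{i(E_S+\sqrt\beta H_S)}=\sum_{\emptyset\ne S'\subseteq S}\int_{\Delta_{S'}}e^{iE\cdot u}A_{S'}(u)\,du .\tag{15}$$

Here $E_S$ and $H_S$ are the restrictions to $S$. The diagonal of $H$ can be absorbed in $E$. By uniqueness of Fourier transforms, $|A_S|$ does not depend on that diagonal.

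Now take a resonant pair of strands with $n$ and $n'$ letters. Label its $b$ blocks, at the cost of a factor $1/b!$, and suppose that block $j$ contains $n_j$ and $n_j'$ letters of the two strands. The number of durations is

$$\sum_{t_1+\dots+t_b=t}\prod_j\binom{t_j-1}{n_j-1}\binom{t_j-1}{n'_j-1}\sim t^{n+n'-b-1}\int_{\Delta_{[b]}}\prod_j\frac{u_j^{n_j+n_j'-2}}{(n_j-1)!\,(n'_j-1)!}\,du .$$

Equation (7) supplies $D^b$, the prefactors supply $t^2/(nn'D)$, and each matrix element supplies $t^{-1}$. The powers combine to $(D/t)^{b-1}\to\tau^{1-b}$.

The $b$ levels differ from each other, and from all other indices, in every coordinate. By fact (a), their elements $G_{IJ}$ converge to a matrix $H$ whose off-diagonal part is that of the Gaussian unitary ensemble (GUE). Given $g_\emptyset$, this matrix is independent of the remaining factors. Summed over patterns and orders, the pair therefore contributes the squared Hilbert norm

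$$\|A\|^2=\sum_{b\ge2}\frac{\tau^{1-b}}{b!}\int_{\Delta_{[b]}}\big\langle|A_{[b]}|^2\,\big|\,g_\emptyset\big\rangle\,du ,$$

with Eq. (14) truncated at the chosen order.

Let $A^{(n)}$ be the term of order $n$. Restricting Eq. (11) to patterns with $m$ prescribed resonant pairs gives $\langle\|A^{(n)}\|^{2m}\rangle\le(C/n)^{nm}$. By the triangle inequality, the truncation can thus be removed in every $L^k$. The result does not depend on $g_\emptyset$, which enters only the diagonal of $H$.

Two traces that are paired in all subsystems form either a resonant pair or a single block. Including $|\chi|^{2t}$, they contribute

$$\kappa=e^{-\alpha}\sum_{b\ge1}\frac{\tau^{1-b}}{b!}\rho_b,\qquad\rho_b=\int_{\Delta_{[b]}}\langle|A_{[b]}|^2\rangle\,du,\qquad\rho_1=1.\tag{16}$$

Appendix B evaluates this series. With independent Poisson variables $n_\alpha,n_\beta$ of means $\alpha,\beta$,

$$\kappa=\Pr(n_\alpha\le n_\beta)+\tau\Pr(n_\alpha\ge n_\beta+3).\tag{17}$$

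In particular, $\kappa\ge\Pr(n_\alpha=0)=e^{-\alpha}$.

For a simple strand, order $n$ gives $\frac tn\binom{t-1}{n-1}\zeta_{II}^n$, which tends to $(i\sqrt\beta G_{II})^n/n!$. These terms sum to an exponential in every $L^k$ of the Gaussian limit. A simple factor $X_{[L]}$ thus behaves like Eq. (6) with $B=[L]$, multiplied by $e^{-\alpha/2}$.

It remains to average these phases. Label the factors $X_{B_a}$ or $\overline{X_{B_a}}$ by $a$. A *matching* $\boldsymbol\mu$ consists of one bijection for each $l$, between the positive and the negative factors with $l\in B_a$. It induces a partition $P_a$ of $B_a$, in which two subsystems share a block if $a$ has the same partner in both.

If $B'$ lies in a block of $P_a$, the variable $g_{B'}$ of factor $a$ cancels against that of its partner. Otherwise it occurs in no other factor, and its phase averages to $e^{-\beta/2}$. For a partition $P$ of $B$, the number of nonempty subsets lying in no block is

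$$h(P)=2^{|B|}-1-\sum_{B'\in P}\big(2^{|B'|}-1\big).$$

Collecting all contributions, we arrive at

$$\lim_{N\to\infty}\Big\langle\prod_{a\text{ positive}}X_{B_a}\prod_{a\text{ negative}}\overline{X_{B_a}}\Big\rangle=\sum_{\boldsymbol\mu}\prod_a\omega(P_a)^{1/2},\tag{18}$$

where

$$\omega(P)=\begin{cases}\kappa,&P=\{[L]\},\\ e^{-\alpha-\beta h(P)},&P\text{ any other partition of }[L],\\ e^{-\beta h(P)},&P\text{ a partition of a proper subset.}\end{cases}\tag{19}$$

## VI. Distribution of the Spectral Form Factor

We identify these moments by a cluster representation, in the spirit of Fortuin and Kasteleyn [15]. Declare each subset of $[L]$ with at least two elements to be a hyperedge, independently with probability $1-e^{-\beta}$. Let $\Pi_B$ be the partition of $B$ into the clusters formed by the hyperedges contained in $B$. For partitions $P$ of a proper subset $B$, put $w_P=\Pr(\Pi_B=P)$. For partitions of $[L]$, put

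$$w_P=e^{-\alpha}\Pr(\Pi_{[L]}=P)+(\kappa-e^{-\alpha})\,\delta_{P,\{[L]\}} .\tag{20}$$

The clusters refine $P$ exactly if $h(P)$ specified hyperedges are absent. Hence

$$\sum_{P'\text{ refining }P}w_{P'}=\omega(P).\tag{21}$$

Moreover, $\Pr(\Pi_B=P)$ is $e^{-\beta h(P)}$ times the probabilities that the blocks are connected. Since $h$ is additive over blocks up to a constant, there are positive numbers $c_B,v_B$ such that

$$w_P=c_B\prod_{B'\in P}v_{B'}$$

for every partition $P$ of $B$. The extra term in Eq. (20) is absorbed in $v_{[L]}$.

Let $Y_B=\sum_P\sqrt{w_P}\prod_{B'\in P}Z_{B'}$, summed over the partitions of $B$. We compute joint moments of the $Y_B$ by Wick's rule. Each term selects a partition in every factor and pairs equal blocks of factors with opposite signs. This amounts to choosing a matching $\boldsymbol\mu$ and then, for every two factors, a partition of the set of subsystems in which they are matched. Each paired block $B'$ has weight $v_{B'}$, and each factor has weight $\sqrt{c_{B_a}}$. At fixed $\boldsymbol\mu$, the sum is therefore

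$$\prod_a\Big(\sum_{P\text{ refining }P_a}w_P\Big)^{1/2}.$$

By Eq. (21), the joint moments of the $Y_B$ are exactly those in Eq. (18).

Finally, $Y_B$ is a nonzero multiple of $Z_B$ plus a polynomial in the $Z_{B'}$ with $B'\subsetneq B$. The map $(Z_B)\mapsto(Y_B)$ thus has a polynomial inverse. Applying this inverse to $(X_B)$ gives a vector whose moments converge to those of independent Gaussians. That vector converges in distribution, and so does its image $(X_B)$.

When all $B_a=[L]$, the positive and negative factors give equal products in Eq. (18), because each shared block belongs to one factor of each sign. We have proved our main result.

**Theorem 1.** *For the ensemble of Sec. II with fixed $L\ge2$, in the limit (3), $D^{-1/2}\operatorname{tr}U^t$ converges in distribution to the variable $Y$ of Eq. (1), with the weights given by Eqs. (17) and (20). For every $m\ge1$,*

$$\frac{K_m(t)}{D^m}\longrightarrow\langle|Y|^{2m}\rangle=\sum_{\mu_1,\dots,\mu_L\in S_m}\ \prod_{a=1}^m\omega(P_a).\tag{22}$$

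*Here $l$ and $l'$ share a block of $P_a$ if $\mu_l(a)=\mu_{l'}(a)$, and $\omega$ is given by Eq. (19).*

No average over time is needed.

## VII. Few-Body Systems

For $m=1$, Eq. (22) gives $\kappa$ for every $L$. For $m=2$, let $k$ count the subsystems in which $\mu_l$ is the transposition. Then

$$\langle|Y|^4\rangle=2\kappa^2+e^{-2\alpha}\sum_{k=1}^{L-1}\binom Lk e^{-2\beta(2^k-1)(2^{L-k}-1)} .\tag{23}$$

An exponential distribution would give only the first term. The limiting form factor is therefore not exponentially distributed for any finite $\Gamma$ and $\tau$.

For two subsystems, set $w=e^{-\Gamma^2\tau(1+\tau)}$. Then

$$Y=\sqrt w\,Z_1Z_2+\sqrt{\kappa-w}\,Z_{12}.$$

Conditioned on $Z_2$, this is a complex Gaussian, so

$$\langle|Y|^{2m}\rangle=m!\sum_{k=0}^m\binom mk k!\,w^k(\kappa-w)^{m-k}.\tag{24}$$

The extrapolated second and third moments of Ref. [8] have this form, with $w$ replaced by $e^{-\alpha}$ and $\kappa-w$ by $(1-e^{-\alpha})\min\{\tau,1\}$. Their structure is thus exact, but their weights are not. In particular, the product term has the additional Gaussian damping $e^{-\Gamma^2\tau^2}$.

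For three subsystems, with $q=e^{-\beta}$,

$$Y=e^{-\alpha/2}\Big[q^2Z_1Z_2Z_3+\sqrt{q^3(1-q)}\,\big(Z_{12}Z_3+Z_{13}Z_2+Z_{23}Z_1\big)\Big]+\sqrt{\kappa-e^{-\alpha}(3q^3-2q^4)}\;Z_{123}.$$

In the middle terms two subsystems have merged while the third remains separate. Their origin is Eq. (4). The first-order level shifts contain an independent component of equal strength for every subset of subsystems, and each component dephases the product structure within its subset.

## VIII. Limit of Many Subsystems

We now let $L\to\infty$ in the limit variable $Y$, at fixed $\tau$. The natural parameter is

$$\lambda=2^L\beta=2^L\Gamma^2\tau^2 .$$

Assume that $\lambda\to\infty$ and $\lambda=O(L)$. Then $\alpha\to0$ and $\kappa\to1$.

The hypergraph can be generated by drawing a Poisson number $k$, of mean $\lambda$, of independent uniform subsets of $[L]$. Two such subsets are disjoint with probability $(3/4)^L$. With probability tending to one, the clusters therefore consist of the union of the drawn sets, which has at least two elements, and of singletons.

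The monomials in Eq. (1) are orthonormal, and $(\sqrt w-\sqrt{w'})^2\le|w-w'|$. Up to an error vanishing in mean square, we thus have

$$Y\simeq\sum_{|B|\ge2}\sqrt{\Pr(\text{union}=B)}\;Z_B\prod_{l\notin B}Z_l .$$

Given $Z_1,\dots,Z_L$, the right side is a complex Gaussian. Given $k$, each subsystem lies outside the union independently with probability $2^{-k}$. Up to an error with vanishing mean absolute value, the conditional variance is therefore

$$\sum_k\Pr(k)\,M_k,\qquad M_k=\prod_{l=1}^L\big[1+2^{-k}(|Z_l|^2-1)\big].\tag{25}$$

These products satisfy

$$\langle M_k\rangle=1,\qquad\operatorname{Var}M_k=(1+4^{-k})^L-1,\qquad\langle\sqrt{M_k}\rangle\le e^{-cL4^{-k}}$$

for some $c>0$. The last bound follows from $\sqrt{1+v}\le1+v/2-\min\{v,0\}^2/8$.

Let $k_0=\log_4L$. For $k>k_0+\lambda^{1/4}$, the variance bound gives $M_k\to1$ in mean square, uniformly in $k$. The terms with $k<k_0-\lambda^{1/4}$ vanish in probability, because the sum of their $\langle\sqrt{M_k}\rangle$ tends to zero. The remaining terms have total mean $O(\lambda^{-1/4})$. Hence Eq. (25) equals $\Pr(k>k_0)+o(1)$ in probability, and this probability follows from the central limit theorem for $k$.

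For the second moment, suppose that $2\lambda-L\ln2\to y$. The sum in Eq. (23) is then

$$(e^{-y}+o(1))\sum_{k=1}^{L-1}2^{-L}\binom Lk\exp\big[2\lambda(2^{-k}+2^{k-L}-2^{-L})\big].$$

The last exponential is always $O(2^{L/2})$. The terms with $\min\{k,L-k\}\le\sqrt L$ therefore contribute $O(L^{\sqrt L+1}2^{-L/2})$. For all other terms the exponential tends to one uniformly, so the expression tends to $e^{-y}$. This proves the following.

**Theorem 2.** *Let $Y$ be the limit in Theorem 1. Let $L\to\infty$ at fixed $\tau$, with $\lambda=2^L\Gamma^2\tau^2\to\infty$ and $\lambda=O(L)$.*

1. *If $(\lambda-\log_4L)/\sqrt\lambda\to x\in[-\infty,\infty]$, then $Y$ converges in distribution to $\sqrt{\Phi(x)}\,Z$. Here $\Phi$ is the standard normal distribution function and $Z$ is a standard complex Gaussian.*
2. *If $2\lambda-L\ln2\to y\in\mathbb R$, then $\langle|Y|^4\rangle\to2+e^{-y}$.*

The mean form factor tends to one throughout this regime. Below $\lambda\approx\log_4L$ it is carried entirely by rare samples. Above that threshold typical samples follow the standard exponential distribution, although the second moment reaches its exponential value only much later.

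## IX. Conclusions

We determined the limiting distribution and all moments of the spectral form factor of the RMTE on the scale of the Heisenberg time. Two mechanisms erase the product structure. Transitions between levels damp all factorized terms by the common weight $e^{-\Gamma^2\tau}$. First-order level shifts merge the subsystems into clusters on the scale set by $\Gamma^2\tau^2$. This clustering leaves the mean unchanged and appears in the higher moments.

The proofs take $N\to\infty$ before $L\to\infty$, and they use both the CUE statistics and the independence of the coupling phases. Time-reversal invariant subsystems, local interactions, and deterministic models such as coupled kicked rotors are not covered.

## Appendix A: Uniform Bound on the Expansion

We prove Eq. (11). Note that $2^M=N^{o(1)}$. The first step is to show

$$\sum_{|p_1|=b}\ \max_{p_2,\dots,p_L}|a(\mathbf p)|\le\frac{C^MM^{M/2}}{b!\,D^M}.\tag{A1}$$

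### 1. Average over phases and eigenvectors

Expand the average over the phases in joint cumulants, indexed by partitions $\pi$ of the letters. The Weingarten formula [16] gives

$$a(\mathbf p)=\sum_\pi\mathrm{cum}_\pi\prod_l\psi(\pi,p_l),\qquad\psi(\pi,p)=\sum_{\mu,\nu\in S_M}N^{|\pi\vee\mu|}\operatorname{Wg}(\mu^{-1}\nu)\prod_e\delta_{i_{\gamma e},i_{\nu e}} .$$

Here $\mathbf i$ is any labeling with pattern $p$, and $\pi\vee\mu$ is the join of $\pi$ with the cycles of $\mu$.

By Eq. (10), cumulants of order one and two are at most $C/D$ in modulus. Those of order $n\ge3$ are at most $n^n(C_0n)^nD^{-n/2}$. If $k$ letters lie in blocks of size at least three, it follows that

$$|\mathrm{cum}_\pi|\le C^MD^{-|\pi|}(M^2D^{-1/6})^k.\tag{A2}$$

The uniform estimate of Collins and Matsumoto [17] implies

$$|\operatorname{Wg}(\sigma)|\le2\cdot4^{|\sigma|}N^{-M-|\sigma|}\qquad\text{for }N^2\ge12M^{7/2}.$$

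A term of $\psi$ is thus at most $C^MN^{|\pi|-M-j}$ in modulus, where

$$j=|\pi|-|\pi\vee\mu|+|\mu^{-1}\nu| .$$

Call a block of $\pi$ *regular* if it has at most two letters, is invariant under $\mu$, and $\nu=\mu$ on it. At most $2(|\pi|-|\pi\vee\mu|)$ blocks are not invariant, and $\mu,\nu$ differ on at most $2|\mu^{-1}\nu|$ letters. Hence at most $k+4j$ letters lie outside regular blocks. We call them *exceptional*.

Given $\pi$ and $j$, the pair $(\mu,\nu)$ is determined by the exceptional letters, their images, and the regular pairs that are swapped. This leaves at most $3^MM^{2(k+4j)}$ choices. Summing over $j$, we find for every $p$

$$|\psi(\pi,p)|\le C^MM^{2k}N^{|\pi|-M}.\tag{A3}$$

We use this for $l\ge2$. For $l=1$, we bound the sum over $p_1$ by $1/b!$ times the sum over $\mathbf i\in[b]^M$. We then count the admissible quadruples $(\pi,\mu,\nu,\mathbf i)$ at given $k$ and $j$.

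Each letter is exceptional, a regular singleton, or part of an unswapped or a swapped regular pair. This gives $4^M$ assignments. There are at most $M^{3(k+4j)}$ choices of $\pi,\mu,\nu$ on the exceptional letters. There are at most $M^{M_1/2}$ pairings of the $M_1$ letters in unswapped pairs.

It remains to count the pairings of the $M_2$ swapped letters together with the labelings. Drop the constraints at the exceptional letters. By Wick's rule, the number is then

$$\Big\langle\sum_{\mathbf i\in[b]^M}\prod_e(O_e)_{i_{\gamma e}i_e}\Big\rangle .$$

Here $O_e$ is a common $b\times b$ GUE matrix $H$ with entries of unit variance for swapped letters. It is the all-ones matrix for exceptional letters, and the identity otherwise. The sum is a product of at most $d$ traces. The standard estimate $\langle\|H\|^n\rangle\le[C(b+n)]^{n/2}$ bounds its average by $b^{d+k+4j}(CM)^{M_2/2}$.

Altogether there are at most $C^MM^{M/2+4(k+4j)}$ quadruples. With Eqs. (A2) and (A3), the left side of Eq. (A1) is at most

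$$\frac{C^MM^{M/2}}{b!\,D^M}\sum_{k,j\ge0}\big(M^{2L+4}D^{-1/6}\big)^k\big(M^{16}/N\big)^j .$$

The double sum is bounded, which proves Eq. (A1).

### 2. Sum over the remaining subsystems

Fix $p_1$ with $b$ blocks, and fix $\delta$. The block indicators of $p_1$ and $p_l$ span a space of dimension $|p_1|+|p_l|-|p_1\vee p_l|$. Therefore

$$|p_1|+|p_l|-|p_1\vee p_l|\le r\le\min\{|p_1|,|p_l|\}+d+\delta .$$

It follows that $p_l$ arises from $p_1$ by at most $d+\delta$ mergers of two blocks, followed by at most $d+\delta$ splittings into two blocks. This leaves at most $(M^22^M)^{L(d+\delta)}$ choices of $p_2,\dots,p_L$. In addition, $1/(M-r)!\le M^{d+\delta}/(M-b)!$.

Now insert Eq. (8). At most $M^{2j}$ permutations have $|\sigma|=j$, so the sum of $N^{-\Sigma/4}$ over $\boldsymbol\sigma$ is bounded. The sum over $\delta$ is at most

$$\sum_{\delta\ge0}(M^32^M)^{L(d+\delta)}N^{-\delta/2}\le C^M .$$

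By Eq. (A1), the left side of Eq. (11) is therefore at most

$$C^MD^{-d}M^{M/2}\sum_b\frac1{b!\,(M-b)!}\le C^MD^{-d}M^{M/2}\Big(\frac{2e}{M}\Big)^M .$$

This proves Eq. (11).

## Appendix B: Evaluation of the Resonant Pairs

We derive Eq. (17) from Eq. (16). Since $\rho_b$ does not depend on the diagonal, we take $H$ from the GUE. Using $\beta=\alpha\tau$, multiplication of absolutely convergent series gives

$$\kappa=\sum_{b\ge1}\frac{\tau^{1-b}}{b!}q_b,\qquad q_b=\sum_{\emptyset\ne T\subseteq[b]}(-\beta)^{b-|T|}\rho_{|T|}.\tag{B1}$$

For $b\ge2$ consider

$$Q_b(E)=\sum_{S\subseteq[b]}(-1)^{b-|S|}\big\langle|\operatorname{tr}e^{i(E_S+\sqrt\beta H_S)}|^2\big\rangle=\sum_{S\cup S'=[b]}\iint e^{iE\cdot(u-u')}\big\langle A_S(u)\overline{A_{S'}(u')}\big\rangle\,du\,du' .$$

The second form follows from Eq. (15), with $S$ and $S'$ nonempty. It is the Fourier transform of a compactly supported measure in $y=u-u'$ on the hyperplane $\sum_jy_j=0$. We compute its density as $y\to0$ in two ways.

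First, take $y$ small with all coordinates nonzero. Disjoint $S,S'$ do not contribute, since they require $\sum_j|y_j|=2$. For each nonempty $T=S\cap S'$, the signs of the $y_j$ determine $S$ and $S'$. The density of this term tends to $\int_{\Delta_T}\langle A_S\overline{A_{S'}}\rangle\,du$, with the coordinates outside $T$ set to zero.

At $u_l=0$, only sequences visiting $l$ exactly once survive in Eq. (14). Averaging over row $l$ of $H$ forces the two neighbors of this visit to be the same level $j$. Removing the excursion leaves a sequence in $S\setminus\{l\}$, with one of its $n_j$ visits to $j$ marked, and a factor $-\beta u_j/n_j$. Summing over marked visits and using $\sum_ju_j=1$ gives

$$\big\langle A_S|_{u_l=0}\big\rangle_{\text{row }l}=-\beta A_{S\setminus\{l\}} .$$

For $|S|=2$, the sequences of length two supply the constant term of $A_{\{j\}}$. Each $l\notin T$ occurs in only one of the two amplitudes, so this identity can be applied successively. The density therefore tends to $q_b$.

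Second, we use the formula of Brézin and Hikami [18], in the form of Eqs. (2.8) and (2.10) of Ref. [12]. With $\mathcal V$ the Vandermonde determinant and $e_j$ the unit vectors, it states for $b\times b$ matrices that

$$\big\langle|\operatorname{tr}e^{i(E+\sqrt\beta H)}|^2\big\rangle=b+e^{-\beta}\sum_{j\ne k}e^{i(E_j-E_k)}\frac{\mathcal V(E+i\beta(e_j-e_k))}{\mathcal V(E)} .$$

Writing $x=E_j-E_k$ in each term, the alternating sum over $S$ becomes

$$Q_b=e^{-\beta}\sum_{j\ne k}e^{ix}\Big(1+\frac{2i\beta}x\Big)\prod_{l\ne j,k}\frac{\beta(\beta-ix)}{(E_j-E_l)(E_k-E_l)} .$$

Since $Q_b$ is the transform of a compactly supported measure, we may invert it along lines with $\operatorname{Im}E_1<\dots<\operatorname{Im}E_b$. There each term is bounded and can be inverted separately as a distribution. Translation invariance lets us put $E_k=0$.

For $j<l<k$, the integral of $e^{-iy_lE_l}/[2\pi(E_l-x)E_l]$ over $E_l$ equals $-i/x$ or $-ie^{-iy_lx}/x$, depending on the sign of $y_l$. For $k<l<j$, the same two values occur with the opposite sign. If $l$ is not between $j$ and $k$, the integral is $0$ or $\pm i(e^{-iy_lx}-1)/x$.

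The remaining integrand is thus a finite combination of terms $e^{ix(1+O(y))}x^{-n}$ with $n\ge0$. Those with $n=0$ give distributions supported away from $y=0$. For the others we close the contour in the upper half plane, and the residue is continuous at $y=0$. It can be nonzero there only if $j<k$ and every other index lies between them, that is, for $(j,k)=(1,b)$. Substituting $z=ix/\beta$, we find

$$q_b=\beta e^{-\beta}(-\beta)^{b-2}\operatorname*{Res}_{z=0}\;e^{\beta z}\Big(1-\frac2z\Big)\Big(1-\frac1z\Big)^{b-2}.$$

Insert this into Eq. (B1), sum the exponential series on a small circle, and discard terms analytic at zero. This gives

$$\kappa=1+\frac1\alpha\operatorname*{Res}_{z=0}\;\frac{z(z-2)}{(1-z)^2}\,e^{\beta(z-1)+\alpha(1/z-1)} .$$

The exponential equals $\langle z^{n_\beta-n_\alpha}\rangle$, and the rational function equals $-\sum_{k\ge2}kz^{k-1}$. Hence

$$\kappa=1-\frac1\alpha\sum_{k\ge2}k\Pr(n_\alpha-n_\beta=k),$$

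which is the function in Eq. (4.1) of Ref. [12]. The Poisson identity $\langle n_\alpha f(n_\alpha)\rangle=\alpha\langle f(n_\alpha+1)\rangle$, and its analog for $n_\beta$, turn the last sum into

$$\alpha\Pr(n_\alpha-n_\beta\ge1)-\beta\Pr(n_\alpha-n_\beta\ge3).$$

This proves Eq. (17).
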